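# The optimal remainder in the i.i.d. representation of a copula density estimator under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabhi and Bouezmarni represented the local-linear copula density estimator for right-censored data as an i.i.d. sum, with a stochastic remainder of order $n^{-3/4}h^{-2}$ up to logarithms. We reduce the remainder to $(\log n\log\log n)^{1/2}/(nh^2)$, almost surely and uniformly. We also prove that no i.i.d. sum approximates the estimator at a faster almost sure uniform rate. The kernel is Lipschitz, and the bandwidth is polynomially small with $nh^2/\log n\to\infty$. The results hold on any nondegenerate rectangle of positive probability, edges and corners included, near which the copula density is Lipschitz and the probability of escaping censoring is bounded away from zero. We also find the limit law of the remainder at interior points. When the probability of escaping censoring vanishes like a power at the upper edge, the estimator has a normal or a stable limit there, depending on the power.

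**Key words:** Copula density; local-linear kernel estimation; right-censored data; i.i.d. representation; optimal remainder; stable law

## 1 Introduction

The copula density describes the dependence between two variables separately from their margins. When one variable is a censored lifetime, a kernel estimator of this density involves three estimated distribution functions: the two margins and the censoring law. Inference rests on replacing the estimator by a sum of independent terms, and the error of this replacement decides which bandwidths can be used.

For complete data, kernel estimators were studied by Gijbels & Mielniczuk (1990) and Fermanian (2005), among others. Geenens et al. (2017) showed that estimating the margins does not change the limit law of a probit-transformation estimator. Proposition 3.1 of their preprint covers $h\sim n^{-a}$ with $0<a<1/4$.

For censored data, Stute (1993, 1996) studied the Kaplan–Meier weighted joint distribution. Gribkova & Lopez (2015) obtained uniform convergence rates for copula density estimators. The work closest to ours is the manuscript of Rabhi & Bouezmarni, cited below as RB. Their Theorem 2 gives an i.i.d. representation of the local-linear estimator with almost sure remainder
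$$\mathcal O\big(n^{-3/4}h^{-2}(\log n)^{\alpha^*}+h^2\big),\qquad \alpha^*\ge1,$$
where $h^2$ is the bias. They deduce asymptotic normality when $nh^6\to0$ and $nh^4/(\log n)^{4\alpha^*}\to\infty$. Related estimators are studied by Rabhi & Bouezmarni (2020) and Rabhi et al. (2025).

In this paper we determine the best possible stochastic remainder. Under conditions (A1)–(A4) below and $nh^2/\log n\to\infty$, Theorem 1 gives the rate
$$r_n=\frac{(\log n\,\log\log n)^{1/2}}{nh^2}.$$
This gains more than a factor $n^{1/4}$, and the margins need only be continuous. Theorem 2 shows that, on a rectangle of positive probability, no choice of i.i.d. term improves on $r_n$. To our knowledge both results are new even without censoring. Theorem 3 gives pointwise limit laws for the estimator and the remainder when $nh^2\to\infty$. Theorem 4 treats the upper edge when the inverse censoring weights grow like a power.

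RB smooth a representation of the copula function, and so inherit its $n^{-3/4}$ remainder, which is of the type studied by Kiefer (1967). We expand the density estimator directly and condition on one coordinate at a time. The conditional independence behind this step is familiar from Bhattacharya (1974) and Stute (1993). The lower bound uses a mixed difference that annihilates additive statistics, in the spirit of Efron & Stein (1981).

Section 2 defines the estimator and states the results. The proofs are in the appendix.

## 2 Estimators and main results

Let $X$ be a covariate and $Y$ a lifetime, with distribution functions $F_1$ and $F_2$. Let $C$ be a censoring time with distribution function $G$. We observe i.i.d. copies $O_i=(X_i,Z_i,\delta_i)$, $i\le n$, where $Z=Y\wedge C$ and $\delta=\mathrm I(Y\le C)$. Let $\widehat F_1$ be the empirical distribution function of $X$, and let $\widehat F_2$ and $\widehat G$ be the Kaplan–Meier estimators. The jumps of $\widehat F_2$ are
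$$W_i=\frac{\delta_i}{n\{1-\widehat G(Z_i-)\}}.$$

For a kernel $K$ and a bandwidth $h=h_n$, the local-linear kernel at $x\in[0,1]$ is
$$k_x(u)=\frac1hK\Big(\frac{x-u}h\Big)\frac{a_2-a_1(x-u)/h}{a_0a_2-a_1^2},\qquad a_j=\int_{(x-1)/h}^{x/h}r^jK(r)\,dr .$$
Given $(x,y)$, write $k=k_x$ and $\ell=k_y$. The estimator is
$$\widehat c(x,y)=\sum_{i=1}^nW_i\,k(\widehat U_i)\,\ell(\widehat V_i).\tag{1}$$
The choice $(\widehat U_i,\widehat V_i)=(\widehat F_1(X_i-),\widehat F_2(Z_i-))$ gives estimator (10) of RB. The choice $(\widehat F_1(X_i),\widehat F_2(Z_i))$ gives their $\widehat{\mathfrak C}^*$. All our results hold for both.

Put $U=F_1(X)$, $V=F_2(Y)$, $T=F_2(Z)$, and
$$g(v)=P[F_2(C)\ge v],\qquad H(v)=(1-v)g(v).$$
We use the following conditions.

* **(A1)** $F_1$ and $F_2$ are continuous, and $(U,V)$ has a density $c$. The variables $Y$ and $C$ are independent, and $P[\delta=1\mid X,Y]=P[\delta=1\mid Y]$.
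* **(A2)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $(-1,1)$.
* **(A3)** $N:=nh^2\to\infty$, and $h\le n^{-\eta}$ for some $\eta>0$ and all large $n$.
* **(A4)** $\mathcal D\subset[0,1]^2$ is a closed rectangle. On a neighbourhood of $\mathcal D$ in $[0,1]^2$, $c(u,v)$ is Lipschitz and $g(v)$ is bounded away from zero.

If $c$ is Lipschitz and $g(1)>0$, one may take $\mathcal D=[0,1]^2$. Complete data correspond to $g\equiv1$.

Integrals in $u$ and $v$ are over $[0,1]$ unless indicated. Define
$$c_h=\iint k(u)\ell(v)c(u,v)\,du\,dv,\qquad m_1(u)=\int\ell(v)c(u,v)\,dv,\qquad m_2(v)=\int k(u)c(u,v)\,du,$$
$$\xi_i(v)=(1-v)\Big[\frac{\delta_i\mathrm I(T_i\le v)}{H(T_i)}-\int_0^{v\wedge T_i}\frac{ds}{(1-s)H(s)}\Big].$$
The centred i.i.d. term, for interior and boundary points alike, is
$$\begin{aligned}\psi_i={}&\frac{\delta_i\ell(V_i)}{g(V_i)}\{k(U_i)-m_2(V_i)\}-\{k(U_i)m_1(U_i)-c_h\}\\&-\int k(u)m_1'(u)\{\mathrm I(U_i\le u)-u\}\,du-\int\ell(v)m_2'(v)\xi_i(v)\,dv .\end{aligned}$$
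The remainder $R_n$ is defined by
$$\widehat c(x,y)-c_h(x,y)=\frac1n\sum_{i=1}^n\psi_i(x,y)+R_n(x,y).\tag{2}$$

Let $\mathcal E_n(\mu)$ be the event that the empirical distribution functions of the $U_i$ and of the $T_i+2\delta_i$ are both uniformly within $(\mu/n)^{1/2}$ of their expectations. When $g(1)>0$, we also require in $\mathcal E_n(\mu)$ that $\max_i nW_i\le2/g(1)$. The first result separates the fluctuations of the margins, measured by $\mu$, from the local fluctuations, measured by $\lambda$.

**Proposition 1.** *Assume (A1)–(A4). There is a constant $B$ such that, for all large $n$, all $(x,y)\in\mathcal D$ and all $1\le\mu\le\lambda\le\min(10\log n,N/B)$,*
$$P\Big[\mathcal E_n(\mu),\ |R_n(x,y)|>B\frac{\sqrt{\lambda\mu}}{nh^2}\Big]\le Be^{-\lambda}.$$

**Theorem 1.** *Assume (A1)–(A4) and $nh^2/\log n\to\infty$. Then*
$$\sup_{(x,y)\in\mathcal D}|R_n(x,y)|=\mathcal O\Big(\frac{(\log n\,\log\log n)^{1/2}}{nh^2}\Big)\quad\text{a.s.}$$

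This rate is exact, and changing the i.i.d. term cannot improve it.

**Theorem 2.** *Assume the conditions of Theorem 1 and $P[(U,V)\in\mathcal D]>0$. There is $\varepsilon_0>0$ such that, for every choice of real measurable functions $\phi_n(\,\cdot\,;x,y)$,*
$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{(x,y)\in\mathcal D}\Big|\widehat c(x,y)-\sum_{i=1}^n\phi_n(O_i;x,y)\Big|\ge\varepsilon_0\quad\text{a.s.}$$
*The functions $\phi_n$ may depend on the law of the data, and need not be centred or integrable.*

At a single point the logarithms disappear.

**Theorem 3.** *Assume (A1)–(A4).*

1. *Along any sequence $(x_n,y_n)\in\mathcal D$, $R_n=\mathcal O_P(1/(nh^2))$. If $\liminf c(x_n,y_n)>0$, then*
$$\frac{\widehat c-c_h}{s_n}\xrightarrow{d}\mathcal N(0,1),\qquad s_n^2=\frac1n\iint\frac{k^2(u)\ell^2(v)c(u,v)}{g(v)}\,du\,dv\asymp\frac1{nh^2}.$$
2. *If $(x,y)\in\mathcal D\cap(0,1)^2$ is fixed and $g$ is continuous at $y$, then*
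$$nh^2R_n(x,y)\xrightarrow{d}\|K\|_2\|K'\|_2\Big\{\frac{c(x,y)}{g(y)}(\mathbb A^2+\mathbb B^2)\Big\}^{1/2}\mathcal Z .$$
*Here $(\mathbb A,\mathbb B)$ is centred normal with the covariance matrix of $(\mathrm I(U_1\le x),\xi_1(y))$, and $\mathcal Z$ is an independent standard normal variable.*

Condition (A4) fails at the edge $y=1$ when $g(1)=0$. To describe this case, fix $\theta\in[0,1)$ with $K(\theta)>0$ and let $y=1-\theta h$. For small $h$ we then have $\ell(v)=h^{-1}L((1-v)/h)$, where
$$L(s)=K(s-\theta)\frac{a_2-a_1(s-\theta)}{a_0a_2-a_1^2},\qquad a_j=\int_{-\theta}^1r^jK(r)\,dr .$$
Note that $L(0)>0$.

**Theorem 4.** *Assume (A1)–(A3). Let $x\in(0,1)$ and $y=1-\theta h$, and let $c$ be Lipschitz near $(x,1)$ with $c(x,1)>0$. Suppose that $g(1-t)\sim g_0t^\gamma$ as $t\downarrow0$, for some $g_0,\gamma>0$, and that $N_*:=nh^2g(1-h)\to\infty$.*

1. *If $\gamma<1$, then*
$$N_*^{1/2}(\widehat c-c_h)\xrightarrow{d}\mathcal N\Big(0,\ c(x,1)\|K\|_2^2\int_0^2L^2(s)s^{-\gamma}ds\Big).$$
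2. *If $\gamma=1$, then*
$$(N_*/\log N_*)^{1/2}(\widehat c-c_h)\xrightarrow{d}\mathcal N\big(0,\ \tfrac12c(x,1)\|K\|_2^2L^2(0)\big).$$
3. *If $\gamma>1$, then $N_*^{1/(1+\gamma)}(\widehat c-c_h)$ converges in distribution to the stable law of index $1+1/\gamma$ with log-characteristic function*
$$z\mapsto\frac{c(x,1)}\gamma\int_{-1}^1\{L(0)K(r)\}^{1+1/\gamma}dr\int_0^\infty\frac{e^{izw}-1-izw}{w^{2+1/\gamma}}\,dw .$$

**Remark 1.**

1. If $c$ has bounded second derivatives near $\mathcal D$, then $c_h-c=\mathcal O(h^2)$ on $\mathcal D$, because $\int k=1$ and $\int(u-x)k(u)\,du=0$. With the centring of RB the remainder is therefore $\mathcal O(r_n+h^2)$. The normal limit in Theorem 3 may then be centred at $c$ when $nh^6\to0$.
2. RB assume twice differentiable margins and a Lipschitz $G$. Neither is needed here. We do require $K$ to be Lipschitz and, except in Theorem 4, $g$ to be locally bounded below. The proofs of RB likewise differentiate $K$ and bound $1/(1-G)$.
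3. Theorems 1 and 2 determine the order of the almost sure remainder. They do not identify the constant in the upper limit.
4. If $1-G=(1-F_2)^\gamma$, the censored proportion is $\gamma/(1+\gamma)$. Normality in Theorem 4 is then lost exactly when this proportion exceeds one half. The same threshold appears in the whole-line theory of the Kaplan–Meier estimator (Chen & Lo, 1997). Stable limits for inverse probability weighted means were obtained by Ma & Wang (2020).

## Appendix: Proofs of main results

We write $\lesssim$ for an inequality up to a constant that does not depend on $n,x,y,\lambda,\mu$. Throughout, $n$ is large. "With high probability" means outside an event of probability $\mathcal O(n^{-10})$.

**Reduction to uniform margins.** Put $D=F_2(C)$. Since $V$ is uniform and independent of $D$, almost surely $T=V\wedge D$ and $\delta=\mathrm I(V\le D)$, and no uncensored $T_i$ is tied with another $T_j$. Hence (1) is unchanged when computed from $(U_i,T_i,\delta_i)$. From now on, $\widehat F_1$ and $\widehat F_2$ refer to these data.

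We have $H(v)=P[T\ge v]$, and $(U,V)$ has sub-density $c(u,v)g(v)$ on $\{\delta=1\}$. Put $\widehat H(v)=n^{-1}\sum_i\mathrm I(T_i\ge v)$ and
$$\alpha_n(u)=\widehat F_1(u)-u,\qquad b_n(v)=\widehat F_2(v)-v,\qquad\beta_n(v)=\frac1n\sum_i\xi_i(v),$$
$$\pi(v)=\frac{1-\widehat F_2(v)}{1-v},\qquad\rho(v)=\pi(v-)\frac{H(v)}{\widehat H(v)}-1 .$$
The product-limit formula gives
$$W_i=\frac{\delta_i\{1+\rho(V_i)\}}{ng(V_i)}.\tag{3}$$

**Classical tools.** We use three groups of known results.

**(T1)** *Bernstein's inequality.* Consider a sum of independent centred variables bounded by $A$, with variance at most $s^2$. With probability at least $1-2e^{-\lambda}$, its modulus is at most $s\sqrt{2\lambda}+2A\lambda$. The same bound holds for the supremum of a martingale started at zero, with jumps bounded by $A$ and predictable variation at most $s^2$ (van de Geer, 1995, Lemma 2.1). In particular, with the same probability, a sum of independent $[0,A]$-valued variables is $\lesssim$ its mean plus $A\lambda$.

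**(T2)** *Kolmogorov's converse inequality* (Ledoux & Talagrand, 1991, Lemma 8.1). There are absolute constants $z_0,z_1>0$ with the following property. If $S$ is a sum of independent centred variables bounded by $A$, with variance $s^2$, then $P[S\ge zs]\ge e^{-z^2}$ whenever $z_0\le z\le z_1s/A$.

**(T3)** *The event $\mathcal E_n(\log\log n)$ holds eventually almost surely, and $\liminf_nP[\mathcal E_n(\mu)]\to1$ as $\mu\to\infty$.* For the empirical distribution functions, this follows from the Chung–Smirnov law and the Dvoretzky–Kiefer–Wolfowitz inequality.

For the weights we use the strong law of Stute & Wang (1993). Suppose the lifetime and censoring laws have no common atom, and the observed time has no atom at its right endpoint. Then the total Kaplan–Meier mass converges almost surely to the probability that the lifetime lies below that endpoint. When $g(1)>0$, apply this to $D$ censored by $V$. The limit is $P[D<1]=1-g(1)$, so $\limsup_n\max_inW_i\le1/g(1)$ almost surely.

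The first lemma is a Kaplan–Meier approximation of a known type; see Lo et al. (1989) and Csörgő (1996). We prove the form we need by the martingale method of Gill (1983).

**Lemma 1.** *Assume (A1), and put $\epsilon(v)=\{\log n/(nH(v))\}^{1/2}$. There is a constant $B$ such that, with high probability, for all $v$ with $\epsilon(v)\le1/B$,*
$$|\rho(v)|\le B\epsilon(v),\qquad|b_n(v)|\le B(1-v)\epsilon(v),\qquad|b_n(v)-\beta_n(v)|\le B(1-v)\epsilon^2(v).$$

**Proof.** The process
$$M(v)=\sum_i\Big\{\delta_i\mathrm I(T_i\le v)-\int_0^{v\wedge T_i}\frac{ds}{1-s}\Big\}$$
is a martingale with unit jumps and $d\langle M\rangle=n\widehat H(s)\,ds/(1-s)$. As long as $\widehat H>0$, we have $d\pi(s)=-\pi(s-)\,dM(s)/(n\widehat H(s))$. Thus
$$\frac{b_n(v)}{1-v}=1-\pi(v)=\int_0^v\frac{1+\rho}{nH}\,dM,\qquad\frac{\beta_n(v)}{1-v}=\int_0^v\frac{dM}{nH}.\tag{4}$$

Fix $w$ with $\epsilon=\epsilon(w)$ small. Since $H(s)\ge(1-s)g(w)$ on $[0,w]$,
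$$\int_0^w\frac{ds}{(1-s)H(s)}\le\frac1{H(w)}.$$
The process $\widehat H/H$ is a martingale. Doob's inequality and the binomial Chernoff bound give $\sup_{[0,w]}|\widehat H/H-1|\le6\epsilon$, except with probability $\mathcal O(n^{-11})$.

Insert the predictable indicator of $\{\pi(s-)\le2,\ \tfrac12\le\widehat H(s)/H(s)\le2\}$ in the first integral of (4). On $[0,w]$, the resulting martingale has jumps at most $4/(nH(w))$ and predictable variation at most $32/(nH(w))$. By (T1) with $\lambda=11\log n$, its supremum is $\lesssim\epsilon$. It equals $1-\pi$ up to and including the time $\inf\{v:\pi(v)>2\}\wedge w$. For small $\epsilon$ this time must therefore be $w$. Hence $|1-\pi|+|\rho|\le B_1\epsilon$ on $[0,w]$, for a constant $B_1$.

Next apply (T1) to $\int\rho\,dM/(nH)$, with the indicator of $\{|\rho|\le B_1\epsilon,\ \widehat H\le2H\}$ inserted. Its jumps are $\lesssim\epsilon/(nH(w))$ and its predictable variation is $\lesssim\epsilon^2/(nH(w))$. Its supremum is therefore $\lesssim\epsilon^2$.

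Finally, take a union bound over the $\mathcal O(\log n)$ relevant points $w_j=\sup\{v:H(v)\ge2^{-j}\}$. By left continuity $H(w_j)\ge2^{-j}$. So every $v$ in the statement lies below some $w_j$ with $H(w_j)\ge H(v)/2$. ■

**The basic decomposition.** Let $I=[x-2h,x+2h]\cap[0,1]$ and $J=[y-2h,y+2h]\cap[0,1]$. The determinant $a_0a_2-a_1^2$ is bounded below, since the range of integration contains $[0,1]$ or $[-1,0]$. Hence
$$|k|+|\ell|\lesssim h^{-1},\qquad |k'|+|\ell'|\lesssim h^{-2}.$$
Since $c$ is Lipschitz on $I\times J$, we also have $|m_1|+|m_1'|\lesssim1$ on $I$ and $|m_2|+|m_2'|\lesssim1$ on $J$. Put
$$p_i=W_i\ell(\widehat V_i),\qquad q_i=\frac{\delta_i\ell(V_i)}{ng(V_i)},\qquad d_i=p_i-q_i,\qquad e_i=k(\widehat U_i)-k(U_i).$$
Expanding (1) and (2) gives $R_n=A_1+\dots+A_5$, where
$$A_1=\sum_id_i\{k(U_i)-m_2(V_i)\},\qquad A_2=\sum_ie_i\Big\{q_i-\frac{m_1(U_i)}n\Big\},\qquad A_3=\sum_id_ie_i,$$
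$$A_4=\sum_ip_im_2(V_i)-c_h+\int\ell m_2'\beta_n,\qquad A_5=\frac1n\sum_ik(\widehat U_i)m_1(U_i)-c_h+\int km_1'\alpha_n .$$

Let $\mathcal T=\sigma(T_i,\delta_i:i\le n)$ and $\mathcal U=\sigma(U_i:i\le n)$.

* Given $\mathcal T$, the $d_i$ are fixed, and the $U_i$ with $\delta_i=1$ are independent with densities $c(\cdot,V_i)$. So $A_1$ is a sum of independent centred terms.
* Given $\mathcal U$, the $e_i$ are fixed, and the $q_i$ are independent with means $m_1(U_i)/n$. So $A_2$ is a sum of independent centred terms.

All bounds on the $d_i$ below hold on $\mathcal T$-measurable events, and all bounds on the $e_i$ hold on $\mathcal U$-measurable events. We may therefore apply (T1) conditionally.

Suppose that
$$\sup|\alpha_n|\le h/2,\qquad\sup_J|b_n|\le h/2.\tag{5}$$
By monotonicity, $k(\widehat U_i)=k(U_i)=0$ unless $U_i\in I$. Likewise $p_i=q_i=0$ unless $\delta_i=1$ and $V_i\in J$.

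Put $\Delta(v)=\int_v^{\widehat F_2(v)}\ell(s)\,ds$, which vanishes at $\min J$. Its jump at an uncensored $V_i$ is $p_i+\mathcal O(W_i^2/h^2)$, and its continuous part is $-\ell(v)\,dv$. Integration by parts gives, for $w\in J$,
$$\sum_{V_i\le w}p_im_2(V_i)-\int_0^w\ell m_2=m_2(w)\Delta(w)-\int_{J\cap[0,w]}m_2'\Delta+\mathcal O\Big(h^{-2}\sum_{V_i\in J\cap[0,w]}W_i^2\Big).\tag{6}$$
Moreover,
$$|\Delta|\lesssim|b_n|/h,\qquad|\Delta-\ell b_n|\lesssim b_n^2/h^2.\tag{7}$$
The same formulas hold in the first coordinate, with $k,m_1,\widehat F_1$ and weights $1/n$. There the boundary term at $w=\max I$ is zero.

**Proof of Proposition 1.** We work on $\mathcal E_n(\mu)$ and on the event of Lemma 1. Note that $n^{-10}\le e^{-\lambda}$. Put
$$\kappa=(\mu/N)^{1/2},\qquad t=(\log n)^3/n,\qquad\tau=1-t.$$

*Step 1: the margins.* The centred variable $\xi_i(v)$ is a function of $T_i+2\delta_i$ with total variation $\lesssim1/g(v)$. Integration by parts gives $|\beta_n|\lesssim(\mu/n)^{1/2}=h\kappa$ on $J$. On $J\cap[0,\tau]$, (A4) and Lemma 1 give
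$$\epsilon^2(v)\lesssim\frac{\log n}{n(1-v)}\le\frac1{(\log n)^2},\qquad|b_n-\beta_n|\lesssim\frac{\log n}n.\tag{8}$$
If $\tau\in J$, then $1-\widehat F_2(\tau)\lesssim t$, so $|b_n|\lesssim t$ on $[\tau,1]$. Thus $|b_n|\lesssim h\kappa$ on all of $J$. Also $|\alpha_n|\le h\kappa$. Since $\kappa^2\le1/B$, (5) holds when $B$ is large.

By (T1), with high probability, $\mathcal O(nh)$ indices have $U_i\in I$, and $\mathcal O(nh)$ uncensored indices have $V_i\in J$. For the latter indices $W_i\lesssim1/n$. This follows from (3) and Lemma 1 when $V_i\le\tau$. The case $V_i>\tau$ arises only if $\mathcal D$ meets the edge $y=1$. Then $g(1)>0$, and the bound is part of $\mathcal E_n(\mu)$.

*Step 2: $A_4$ and $A_5$.* Use (6) with $w=\max J$. The boundary term vanishes unless $w=1$, in which case it is $\lesssim t/h$. The last term is $\lesssim1/(nh)$. By (7), replacing $\Delta$ by $\ell b_n$ costs $\lesssim\mu/(nh)$. By Step 1, replacing $b_n$ by $\beta_n$ then costs $\lesssim t$. The term $A_5$ is handled in the same way, without the last replacement. Hence
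$$|A_4|+|A_5|\lesssim\frac{(\log n)^3}{nh}=o(1/N).\tag{9}$$

*Step 3: uncensored indices with $V_i\in J\cap(\tau,1]$.* With high probability there are $\mathcal O((\log n)^3)$ of them. The number that also have $U_i\in I$ is binomial with mean $\mathcal O(h(\log n)^3)\le n^{-\eta/2}$. It is at least $j$ with probability at most $n^{-j\eta/2}$, so it is bounded by a constant with high probability. Each of these indices has $|d_i|\lesssim1/(nh)$. Their contribution to $A_1+A_3$ is therefore
$$\Big|\sum d_i\{k(\widehat U_i)-m_2(V_i)\}\Big|\lesssim\frac1{nh}\Big\{\frac1h+(\log n)^3\Big\}\lesssim\frac1N.$$
We remove these indices from $A_1$ and $A_3$.

*Step 4: $A_1$, $A_2$ and $A_3$.* For the remaining uncensored indices with $V_i\in J$, (3) gives $|d_i|\lesssim\{\kappa+\epsilon(V_i)\}/(nh)$. By (8) and (T1), the sum of $\epsilon^2(V_i)$ over them is $\lesssim(\log n)^2\le nh\kappa^2$ with high probability. Therefore
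$$\sum d_i^2\lesssim\frac{\kappa^2}{nh},\qquad\sum|d_i|\lesssim\kappa,\qquad\max|d_i|\lesssim\frac{\kappa+1/\log n}{nh}.$$
We also have $|e_i|\lesssim(\kappa/h)\mathrm I(U_i\in I)$ and $|q_i|\lesssim1/(nh)$. For the indices that contribute, $E[k^2(U_i)\mid\mathcal T]\lesssim1/h$ and $E[q_i^2\mid\mathcal U]\lesssim1/(n^2h)$. So $A_1$ and $A_2$ both have conditional variance $\lesssim\kappa^2/N$.

Apply (T1) given $\mathcal T$ to $A_1$ and to $\sum|d_i|\mathrm I(U_i\in I)$, and given $\mathcal U$ to $A_2$. Outside an event of probability $\mathcal O(e^{-\lambda})$,
$$|A_1|+|A_2|\lesssim\kappa\sqrt{\frac\lambda N}+\frac{\lambda(\kappa+1/\log n)}N\lesssim\frac{\sqrt{\lambda\mu}}N,$$
$$|A_3|\lesssim\frac\kappa h\big(h\kappa+\lambda\max|d_i|\big)\lesssim\frac\mu N.\tag{10}$$
Together with (9) and Step 3, this proves the proposition. ■

**Proof of Theorem 1.** Apply Proposition 1 with $\mu=\log\log n$ and $\lambda=10\log n$ at the $\mathcal O(n^6)$ points of a grid of mesh $n^{-3}$ in $\mathcal D$. By the Borel–Cantelli lemma and (T3), the maximum of $|R_n|$ over the grid is $\mathcal O(r_n)$ almost surely.

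The remainder is bilinear in $(k,\ell)$. For functions supported in $I$ and $J$, it is $\lesssim\|k\|_\infty\|\ell\|_\infty$, because $\sum W_i\le1$ and $|\xi_i|\le1/g$. Also $\|k_x-k_{x'}\|_\infty\lesssim|x-x'|/h^2$. Moving to the nearest grid point therefore changes $R_n$ by $\mathcal O(h^{-3}n^{-3})=o(r_n)$. ■

The next lemma identifies the leading part of the remainder. Write
$$\nu_n(f)=\frac1n\sum_i\frac{\delta_if(U_i,V_i)}{g(V_i)}-\iint fc,\qquad Q_n=\alpha_n(x)\,\nu_n(k'\otimes\ell)+\beta_n(y)\,\nu_n(k\otimes\ell').$$

**Lemma 2.** *In the setting of Proposition 1, let $\mathcal D\subset(0,1)^2$, and let $\mu,\lambda$ be sequences with $\lambda/N\to0$. There is a sequence $\vartheta_n\to0$ such that, for every $(x,y)\in\mathcal D$,*
$$P\big[\mathcal E_n(\mu),\ |A_1+A_2-Q_n|>\vartheta_n\sqrt{\lambda\mu}/N\big]\lesssim e^{-\lambda}.$$

**Proof.** Here $k(u)=h^{-1}K((u-x)/h)$, similarly for $\ell$, and $J\subset[0,\tau]$. Over $J$, the martingale $\int dM/(nH)$ has jumps $\lesssim1/n$ and predictable variation $\lesssim h/n$. By (T1), (4) and Lemma 1, with high probability
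$$\sup_J|b_n-\beta_n(y)|+\sup_I|\alpha_n-\alpha_n(x)|\lesssim(h\log n/n)^{1/2}.$$
The bound for $\alpha_n$ follows from the uncensored case of the bound for $b_n$.

Choose a constant $B_2$ with $|\alpha_n(x)|+|\beta_n(y)|\le B_2h\kappa$ on $\mathcal E_n(\mu)$. For almost every $r\in[-2,2]$, define
$$\omega(r)=(h\log n)^{1/2}+\sup_{0<|z|\le B_2\kappa}\frac{|K(r+z)-K(r)-zK'(r)|}{|z|},$$
and put $\omega=0$ elsewhere. This function is bounded, and it tends to zero almost everywhere because $\kappa\to0$. Hence $\|\omega\|_2\to0$. Using (3) and $|\rho|\lesssim(\log n/n)^{1/2}$ on $J$, we obtain
$$|e_i-\alpha_n(x)k'(U_i)|\lesssim\frac\kappa h\,\omega\Big(\frac{U_i-x}h\Big),\qquad\Big|d_i-\frac{\delta_i\beta_n(y)\ell'(V_i)}{ng(V_i)}\Big|\lesssim\frac{\kappa\delta_i}{nh}\,\omega\Big(\frac{V_i-y}h\Big).\tag{11}$$

By (T1), the sums of $\omega^2((U_i-x)/h)$ and of $\delta_i\omega^2((V_i-y)/h)$ are $\lesssim nh\|\omega\|_2^2+\log n=o(nh)$ with high probability. Replace $e_i$ and $d_i$ in $A_2$ and $A_1$ by their approximations in (11). The two errors are conditionally centred sums, with variance $o(\kappa^2/N)$ and summands $\lesssim\kappa/N$. By (T1) they are
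$$o\big(\kappa\sqrt{\lambda/N}\big)+\mathcal O(\lambda\kappa/N)=o\big(\sqrt{\lambda\mu}/N\big).$$

After these replacements, $A_1+A_2$ becomes
$$Q_n-\alpha_n(x)\Big\{\frac1n\sum_i(k'm_1)(U_i)-\int k'm_1\Big\}-\beta_n(y)\Big\{\frac1n\sum_i\frac{\delta_i(\ell'm_2)(V_i)}{g(V_i)}-\int\ell'm_2\Big\}.$$
By (T1), both expressions in braces are $\lesssim\{\lambda/(nh^3)\}^{1/2}$. The last two terms are therefore $\lesssim\sqrt{h\lambda\mu}/N$. ■

**Proof of Theorem 2.** Choose a nondegenerate segment $\{x\}\times[y',y'']\subset\mathcal D\cap(0,1)^2$ near which $c$ is bounded below. On it take points $y_1,\dots,y_{j_n}$ spaced $3h$ apart, with $j_n\asymp1/h$, and write $\ell_j=k_{y_j}$.

Take $\mu=\log\log n$ and $\lambda=10\log n$ in Lemma 2, (9) and (10). The Borel–Cantelli lemma and (T3) give
$$\max_j|R_n(x,y_j)-Q_n(x,y_j)|=o(r_n)\quad\text{a.s.}\tag{12}$$
By the Hewitt–Savage zero–one law,
$$\Lambda=\limsup_n r_n^{-1}\max_j\Big|\widehat c(x,y_j)-\sum_{i\le n}\phi_n(O_i;x,y_j)\Big|$$
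is almost surely a constant in $[0,\infty]$. It suffices to bound this constant below.

*Step 1: removing the i.i.d. term.* Let $(O_i')$ be an independent copy of the sequence $(O_i)$. For a statistic $f$, let $f^o$, $f^e$ and $f^{oe}$ be its values when $O_i$ is replaced by $O_i'$ at the odd indices, at the even indices, and at all indices. Put
$$\nabla f=f-f^o-f^e+f^{oe}.$$
This operator annihilates constants and sums of functions of single observations. The four sequences have the same law, so (2) and (12) give
$$\limsup_nr_n^{-1}\max_j|\nabla Q_n(x,y_j)|\le4\Lambda\quad\text{a.s.}\tag{13}$$

Since $Q_n$ is a sum of two products of averages,
$$\nabla Q_n(x,y_j)=\sum_{i\le n}\{f_{ij}(O_i)-f_{ij}(O_i')\},$$
where
$$f_{ij}(O)=\frac{\delta}{ng(V)}\big\{\mathsf a_i\,k'(U)\ell_j(V)+\mathsf b_{ij}\,k(U)\ell_j'(V)\big\}.$$
The coefficients are
$$\mathsf a_i=\frac1n\sum_l\{\mathrm I(U_l\le x)-\mathrm I(U_l'\le x)\},\qquad\mathsf b_{ij}=\frac1n\sum_l\{\xi_l(y_j)-\xi_l'(y_j)\}.$$
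Here $l\le n$ runs over the indices of parity opposite to $i$, and $\xi_l'$ is computed from $O_l'$. The coefficients depend on $i$ only through its parity.

*Step 2: conditional independence.* Let $\mathcal T^*$ be generated by $(T_i,\delta_i,T_i',\delta_i')$, $i\le n$. The $\mathsf b_{ij}$ are $\mathcal T^*$-measurable. The pair $(\mathsf a_1,\mathsf a_2)$ has at most $(2n+1)^2$ possible values. Replace it by one deterministic value with $\mathsf a_2\neq0$, and call the resulting sums $S_j$. The $\ell_j$ have disjoint supports, so the $S_j$ involve disjoint sets of observations. They are therefore independent given $\mathcal T^*$.

Since $\int KK'=0$, the covariance matrix of $(h^{3/2}k'(U),h^{1/2}k(U))$ given $V=v$ and $\delta=1$ is
$$c(x,v)\operatorname{diag}(\|K'\|_2^2,\|K\|_2^2)+\mathcal O(h).$$
By (T1), on a $\mathcal T^*$-measurable event of high probability,
$$\sum\delta_i\ell_j^2(V_i)\gtrsim n/h,\qquad\sum\delta_i\ell_j'(V_i)^2\gtrsim n/h^3$$
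for every $j$, where the sums run over either parity class.

Let $\Gamma_j=\max(|\mathsf a_1|,|\mathsf a_2|,|\mathsf b_{1j}|,|\mathsf b_{2j}|)$. On this event, the conditional standard deviation $\varsigma_j$ of $S_j$ satisfies
$$\varsigma_j\gtrsim\frac{\Gamma_j}{n^{1/2}h^2}.$$
The summands of $S_j$ are $\lesssim\Gamma_j/(nh^3)\lesssim\varsigma_jN^{-1/2}$.

*Step 3: the maximum over $j$.* Since $N/\log n\to\infty$, (T2) applies with $z^2=(\eta/2)\log n$. Apply it to $\pm(S_j-E[S_j\mid\mathcal T^*])$, with the sign of the conditional mean. This gives $P[|S_j|\ge z\varsigma_j\mid\mathcal T^*]\ge n^{-\eta/2}$. Hence
$$P\big[|S_j|<z\varsigma_j\text{ for all }j\mid\mathcal T^*\big]\le\exp(-j_nn^{-\eta/2}).$$
As $j_n\gtrsim n^\eta$, this bound remains summable after a union bound over the values of $(\mathsf a_1,\mathsf a_2)$. So almost surely, for all large $n$, the actual coefficients satisfy
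$$\max_j|\nabla Q_n(x,y_j)|\gtrsim|\mathsf a_2|\frac{(\log n)^{1/2}}{n^{1/2}h^2}.$$
The inequality is trivial when $\mathsf a_2=0$.

The Hartman–Wintner law of the iterated logarithm gives
$$\limsup_n\,(n/\log\log n)^{1/2}|\mathsf a_2|=\{2x(1-x)\}^{1/2}\quad\text{a.s.}$$
By (13), $\Lambda$ is bounded below by a positive constant that does not depend on the $\phi_n$. ■

**Proof of Theorem 3.**

1. Take $\lambda=\mu$ fixed and large in Proposition 1, and use (T3). This gives $R_n=\mathcal O_P(1/N)$.

Since $\int k=\int\ell=1$, both $\int k^2$ and $\int\ell^2$ are of exact order $1/h$. So $s_n^2\asymp1/N$. The variable $\delta_ik(U_i)\ell(V_i)/g(V_i)$ is $\mathcal O(h^{-2})$ and has variance $ns_n^2-c_h^2\asymp h^{-2}$. Lindeberg's condition holds because $N\to\infty$. The difference between this variable and $\psi_i$ has variance $\mathcal O(1/h)$, which is negligible.

2. Take $\mathcal D=\{(x,y)\}$. Lemma 2 with fixed $\lambda=\mu$, together with (9), gives $R_n=Q_n+A_3+o_P(1/N)$. By (11) and Markov's inequality,
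$$A_3=\alpha_n(x)\beta_n(y)\,\frac1n\sum_i\frac{\delta_ik'(U_i)\ell'(V_i)}{g(V_i)}+o_P(1/N).$$
The average has mean $\mathcal O(1/h)$, because $\int k'=0$ and $c$ is Lipschitz. Its standard deviation is $\mathcal O(h^{-2}N^{-1/2})$. Thus $A_3=o_P(1/N)$.

Now apply the Lindeberg–Feller theorem to
$$\sqrt n\,\big(\alpha_n(x),\ \beta_n(y),\ h^2\nu_n(k'\otimes\ell),\ h^2\nu_n(k\otimes\ell')\big),$$
whose summands are $\mathcal O(N^{-1/2})$. The last two coordinates have limiting variance $\|K\|_2^2\|K'\|_2^2c(x,y)/g(y)$. Their covariance tends to zero because $\int KK'=0$. Their covariances with the first two coordinates are $\mathcal O(h)$. Hence
$$NQ_n\xrightarrow{d}\|K\|_2\|K'\|_2\{c(x,y)/g(y)\}^{1/2}(\mathbb A\mathcal Z_1+\mathbb B\mathcal Z_2),$$
where $\mathcal Z_1,\mathcal Z_2$ are independent standard normal variables, independent of $(\mathbb A,\mathbb B)$. Conditioning on $(\mathbb A,\mathbb B)$ gives the stated law. ■

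**Proof of Theorem 4.** Let $\sigma$ be $N_*^{-1/2}$, $(\log N_*/N_*)^{1/2}$ or $N_*^{-1/(1+\gamma)}$ in the three respective cases. Put $s_0=N_*^{-1/(1+\gamma)}$. Then $\sigma\ge\max(s_0,N^{-1/2})$. Uniformly in $0<s\le3$,
$$g_h(s):=g(1-hs)/g(1-h)=s^\gamma(1+o(1)).$$
Let $\widetilde c=\sum_iq_ik(U_i)$, an i.i.d. sum with mean $c_h$.

*Step 1: $\widehat c-\widetilde c=o_P(\sigma)$.* Fix $\zeta\in(0,1)$, and now put $t=\zeta hs_0$, $\tau=1-t$ and $J^\tau=J\cap[0,\tau]$. Then $nhH(\tau)\to\zeta^{1+\gamma}$. The probability that some uncensored observation lies in $I\times(\tau,1]$ therefore has upper limit at most $B\zeta^{1+\gamma}$, with $B$ independent of $\zeta$. The remaining constants in this step may depend on $\zeta$.

Lemma 1 applies on $[0,\tau]$, with $\bar\epsilon:=\epsilon(\tau)\lesssim(h\log n)^{1/2}\to0$. Also $|b_n|\lesssim t=o(h)$ on $[\tau,1]$. So (5) holds with probability tending to one.

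Set $p_i=q_i=0$ when $V_i>\tau$. Outside the exceptional events just described, this changes neither $\widehat c$ nor $\widetilde c$. Accordingly, redefine $m_1(u)=\int_0^\tau\ell(v)c(u,v)\,dv$. Then $A_1$ and $A_2$ remain conditionally centred, and
$$\widehat c-\widetilde c=A_1+A_2+A_3+\sum_id_im_2(V_i)+\frac1n\sum_ie_im_1(U_i).\tag{14}$$

In all three cases,
$$\int_{J^\tau}\frac{dv}{g(v)}\lesssim\frac{nh^3}{N_*}\int_{\zeta s_0}^3s^{-\gamma}ds\lesssim nh^3\sigma^2.\tag{15}$$
By Markov's inequality, $\sum_{V_i\in J^\tau}\delta_i/(ng(V_i))^2=\mathcal O_P(h^3\sigma^2)$. By (3), the same bound holds for $\sum_{V_i\in J^\tau}W_i^2$. Lemma 1 gives
$$|d_i|\lesssim\frac{\bar\epsilon\,\delta_i\mathrm I(V_i\in J^\tau)}{nhg(V_i)}.$$
Moreover $|e_i|\lesssim h^{-2}\|\alpha_n\|_\infty\mathrm I(U_i\in I)$, so $\sum e_i^2=\mathcal O_P(h^{-3})$. By (15), $Eq_i^2\lesssim h\sigma^2/n$, and the same bound holds for $E[q_i^2\mid\mathcal U]$ when $U_i\in I$.

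Conditional variances for $A_1$ and $A_2$, and Markov's inequality for $A_3$, now give
$$A_1=\mathcal O_P(\bar\epsilon\sigma),\qquad A_2=\mathcal O_P(\sigma N^{-1/2}),\qquad A_3=\mathcal O_P(\bar\epsilon N^{-1/2}).$$

For the fourth term of (14), Chebyshev's inequality gives $\sum q_im_2(V_i)=\int_0^\tau\ell m_2+\mathcal O_P(h^{1/2}\sigma)$. Next use (6) with $w=\tau$. Its boundary term is $\lesssim\bar\epsilon s_0$, and its last term is $\mathcal O_P(h\sigma^2)$. By (7), Lemma 1 and (15), its integral term is
$$\lesssim\Big(h^{-1}\int_{J^\tau}b_n^2\Big)^{1/2}\lesssim(h^3\log n)^{1/2}\sigma .$$
Thus $\sum d_im_2(V_i)=o_P(\sigma)$.

For the last term of (14), the first-coordinate version of (6) gives
$$\frac1n\sum_i k(\widehat U_i)m_1(U_i)=\int km_1+\mathcal O_P\Big(n^{-1/2}+\frac1{nh}\Big).$$
The same average with $k(U_i)$ equals $\int km_1+\mathcal O_P((nh)^{-1/2})$. Every term of (14) is therefore $o_P(\sigma)$. Letting $\zeta\downarrow0$ completes the step.

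*Step 2: the limit of $\widetilde c$.* Put $\varphi(w)=e^{iw}-1-iw$ and
$$\Psi_n(z)=nE\varphi\Big(\frac{zq_1k(U_1)}\sigma\Big)=N_*\int_0^2\!\int_{-1}^1\varphi\Big(\frac{zK(r)L(s)}{N_*\sigma g_h(s)}\Big)c(x+hr,1-hs)\,g_h(s)\,dr\,ds .$$
The characteristic function of $(\widetilde c-c_h)/\sigma$ is
$$e^{-izc_h/\sigma}\Big\{1+\frac{izc_h}{n\sigma}+\frac{\Psi_n(z)}n\Big\}^n.$$
Since $n\sigma^2\to\infty$, it converges to $e^{\Psi(z)}$ whenever $\Psi_n(z)\to\Psi(z)$.

Suppose $\gamma\le1$, so that $s_0/\sigma\to0$. Since $|\varphi(w)|\le2|w|$, the range $s\le s_0$ contributes $\mathcal O(s_0/\sigma)$. For $s>s_0$, the argument of $\varphi$ is $\mathcal O(s_0/\sigma)$, so $\varphi(w)=-\tfrac12w^2(1+o(1))$ uniformly. Hence
$$\Psi_n(z)=-\frac{z^2c(x,1)\|K\|_2^2}{2N_*\sigma^2}\,(1+o(1))\int_{s_0}^2L^2(s)s^{-\gamma}ds+o(1).$$
This proves part 1. For $\gamma=1$ the integral equals $\tfrac12L^2(0)\log N_*+\mathcal O(1)$, which proves part 2.

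Suppose $\gamma>1$, so that $\sigma=s_0$. Substitute $s=s_0w$. The integrand is then dominated by a multiple of $\min(1,w^{-\gamma})$, and
$$\Psi_n(z)\to c(x,1)\int_{-1}^1\!\int_0^\infty\varphi\big(zK(r)L(0)w^{-\gamma}\big)w^\gamma\,dw\,dr .$$
Taking $K(r)L(0)w^{-\gamma}$ as the new variable of integration gives part 3. ■

## References

[1] Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2**, 1034–1039.

[2] Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* **25**, 1050–1087.

[3] Csörgő, S. (1996). Universal Gaussian approximations under random censorship. *Ann. Statist.* **24**, 2744–2778.

[4] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

[5] Fermanian, J.-D. (2005). Goodness-of-fit tests for copulas. *J. Multivariate Anal.* **95**, 119–152.

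[6] Geenens, G., Charpentier, A. and Paindaveine, D. (2017). Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli* **23**, 1848–1873. Preprint arXiv:1404.4414.

[7] Gijbels, I. and Mielniczuk, J. (1990). Estimating the density of a copula function. *Comm. Statist. Theory Methods* **19**, 445–464.

[8] Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

[9] Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Statist.* **42**, 925–946.

[10] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38**, 1323–1342.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[12] Lo, S. H., Mack, Y. P. and Wang, J. L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields* **80**, 461–473.

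[13] Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115**, 1851–1860.

[14] Rabhi, Y. and Bouezmarni, T. Nonparametric inference for copula density function under random censoring. Manuscript, Université de Sherbrooke.

[15] Rabhi, Y. and Bouezmarni, T. (2020). Nonparametric inference for copulas and measures of dependence under length-biased sampling and informative censoring. *J. Amer. Statist. Assoc.* **115**, 1268–1278.

[16] Rabhi, Y., Bouezmarni, T. and Taamouti, A. (2025). Modelling the dependence structure for censored time-to-events: theory and applications. Working Paper in Economics 202504, University of Liverpool.

[17] Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* **45**, 89–103.

[18] Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.* **23**, 461–471.

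[19] Stute, W. and Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21**, 1591–1607.

[20] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.
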